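# On Fair Allocation under Ternary Valuations When the Values Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a ternary submodular valuation gains one of three numbers $a<b<c$ from each additional item. We ask whether a fair allocation can be chosen knowing only the order and the signs of these numbers. We show that it can under all *order-neutral* submodular valuations. This class contains additive valuations, matroid rank functions, and all ternary submodular valuations with $a+c\ne 2b$.

For such valuations, a single ordinally efficient allocation is envy-free up to one item (EF1) for every choice of values consistent with the order and signs. If the valuations are also monotone, a single lottery over such allocations is envy-free in expectation for every such choice. As a consequence, goods with copies admit SD-EF1 allocations, which answers a question of Cookson, Ebadian and Shah.

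Our existence proofs use a fixed point. We compute the single allocation in polynomial time when the numbers of agents and values are constant, and for any number of agents when the values are $a<0=b<c$. Finally, when $a+c=2b$, ternary submodular valuations can force every Pareto optimal allocation to have envy linear in the number of items.

## 1 Introduction

When course seats or work shifts are divided among agents, it is rarely practical to elicit exact utilities. Agents more often use a short scale, on which an additional item is, say, poor, good or excellent. Ternary valuations model such reports by attaching numbers $a<b<c$ to the three labels.

These numbers matter a great deal. Fitzsimmons, Viswanathan and Zick [14] show that maximizing Nash or egalitarian welfare is hard for most triples, and Vu et al. [21] settle cases they left open. The tractable cases depend on exact arithmetic relations among the values. Yet the numbers are usually chosen by the designer, and an agent who accepts the labels need not accept the numbers. This suggests the following question:

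> *Is there one allocation that is fair no matter which numbers the labels stand for?*

For additive goods, round robin gives such an allocation. With diminishing returns, round robin can be unfair even when the numbers are known. Take six tickets and two copies each of six books. Agent 1 gains 4 from her first copy of a book, 0 from a second copy, and 3 from a ticket. Agent 2 gains 4 from a ticket and 0 from a book. Agent 1 collects the six books while agent 2 collects the tickets, and they then split the spare copies. Agent 1 values her own bundle at 24 and the other at 30, so removing one item does not end her envy.

The question needs some care, since changing the marginal gains of a set function need not produce a set function. It always does so precisely when the function is *order neutral*, a notion due to Cousins, Viswanathan and Zick [12]. Fitzsimmons et al. observe that order neutrality is automatic for $\{-1,0,c\}$-submodular valuations with $c\ge2$. Their argument applies whenever $a+c\neq 2b$.

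### 1.1 Our Results

We call a fairness guarantee *ordinal* if it holds for all values consistent with the given order and signs. Table 1 summarizes our results.

| Valuation class | Guarantee |
|---|---|
| Additive | Ordinal EF1 [2]; for goods, an ordinally envy-free lottery over such allocations [3] |
| Order-neutral submodular, monotone | **Ordinally envy-free lottery over ordinal EF1 allocations** (Theorem 3.1) |
| Additive goods with copies | **SD-EF1** (Corollary 3.6) |
| Order-neutral submodular, any signs | **Ordinal EF1** (Theorem 4.1) |
| $\{a,0,c\}$-submodular, $a<0<c$, $a+c\ne0$ | **Ordinal EF1 and Pareto optimality in polynomial time** (Theorem 4.3) |
| $\{a,b,c\}$-submodular, $a+c=2b$ | **Pareto optimality can force linear envy** (Theorem 4.4) |

*Table 1: New results are in bold. Theorems 3.1 and 4.1 also guarantee ordinal efficiency.*

We first treat monotone valuations. Theorem 3.1 extends the best-of-both-worlds theorem of Aziz et al. [3] from additive to order-neutral submodular valuations, with no loss in the guarantee.

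We then turn to mixed manna, where an item may be a good in a small bundle and a chore in a large one. Theorem 4.1 gives ordinal EF1 in this setting. Both theorems allow any number of agents and any number of distinct values.

The proofs give each item a *deadline*. An agent should consume scarce items first and postpone items that will still be available later, even if she likes those more. In the example, agent 1 should start with tickets. Scarcity depends on everyone's later choices, so we find the deadlines by a fixed point argument and then round.

### 1.2 Additional Related Work

Our deadlines generalize the exhaustion times of the probabilistic serial rule [6, 9]. Rounding nested counts up or down follows Budish et al. [7] and Aziz et al. [3]. The reversal of the agents' order in Section 4 comes from double round robin [2].

Beyond additivity, envy-free lotteries over EF1 allocations are known for matroid rank valuations [4] and multi-demand valuations [15], and subadditive valuations admit approximate versions [13]. Panchapakesan and Vaish [18] relate such lotteries to envy-freeable allocations. For additive mixed manna with known values, Aziz et al. [1] obtain an envy-free lottery over EF1 allocations. With mixed signs, our lottery may need two removals.

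Cousins et al. [12] prove that the level counts defined below are matroid rank functions. Their EF1 guarantee for $\{-1,0,c\}$-valuations assumes additivity. The EF1 algorithm of Bhaskar et al. [5] assumes that each agent regards each item as always a good or always a chore.

Welfare maximization does not answer our question. Max Nash welfare and leximin allocations can violate EF1 under bivalued submodular valuations [11]; see [16] for tight approximate guarantees. For general submodular valuations, EF1 and Pareto optimality are incompatible [8, 17, 20]. Theorem 4.4 shows that any three equally spaced marginal values suffice for this, with linear envy.

## 2 Preliminaries

There are $n\ge2$ agents $N=[n]$ and a set $O$ of $m$ items. We write $\overline U=O\setminus U$, $S+o=S\cup\{o\}$ and $S-o=S\setminus\{o\}$.

Agent $i$ has a valuation $v_i:2^O\to\mathbb R$ with $v_i(\emptyset)=0$ and marginal gains $\Delta_i(S,o)=v_i(S+o)-v_i(S)$ for $o\notin S$. The valuation is *submodular* if $\Delta_i(S,o)$ never increases as $S$ grows. It is *$A$-submodular* if, in addition, all marginal gains lie in $A$. We call it *monotone* if its marginal gains are all nonnegative or all nonpositive. Algorithms access valuations through value queries.

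An *allocation* $X=(X_1,\dots,X_n)$ partitions all of $O$. The *outcomes* of a random allocation are the allocations of positive probability.

**Definition 2.1** ([12]). A submodular valuation is *order neutral* if, for every bundle $S$, the multiset of marginal gains obtained by adding the items of $S$ one at a time is the same in every order. We call this multiset the *type* of $S$.

Examples include additive valuations, matroid rank functions, and sums of concave functions of the number of copies held of each good.

If $a<b<c$ and $a+c\ne2b$, every $\{a,b,c\}$-submodular valuation is order neutral, by the argument of [14]. The six sums $2a,\ a+b,\ 2b,\ a+c,\ b+c,\ 2c$ are distinct. Swapping two consecutive items preserves the sum of their marginal gains, so it preserves the unordered pair of gains.

Except in Theorem 4.4, all valuations below are order-neutral submodular.

### 2.1 Fairness and Efficiency Notions

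A *rescaling* is a nondecreasing map $\phi:\mathbb R\to\mathbb R$ with $\phi(0)=0$. Let $v_i^\phi(S)$ be the sum of $\phi(t)$ over the entries $t$ of agent $i$'s type of $S$. This is the valuation with marginal gains $\phi(\Delta_i(S,o))$.

Write $S\succeq_i S'$ if $v_i^\phi(S)\ge v_i^\phi(S')$ for every rescaling $\phi$. For random bundles, we compare expectations.

**Ordinal EF1:** for all $i,j$, either $X_i\succeq_i X_j$, or $X_i-o\succeq_i X_j-o$ for some item $o$. The same item must work for every rescaling. For additive valuations with positive values, this is the notion known as SD-EF1.

**Ordinal EF[1,1]:** for all $i,j$, we have $X_i\succeq_i X_j$ after removing at most one item from each bundle.

**Ordinal envy-freeness:** a random allocation $X$ satisfies $X_i\succeq_i X_j$ for all $i,j$.

**Ordinal efficiency:** every random allocation $Y$ with $Y_i\succeq_i X_i$ for all $i$ also has $X_i\succeq_i Y_i$ for all $i$.

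Ordinal efficiency does not imply Pareto optimality for the given values, and the latter can conflict with ordinal EF1. Consider two items worth 10 to agent 1 and 3 to agent 2, and four items worth 2 to both. Ordinal EF1 forces an equal split of each kind, with utilities $(14,7)$. The utilities $(20,8)$ are attainable.

### 2.2 Level Counts

Let $\theta_1>\dots>\theta_k$ be a list containing $0$ and all marginal gains, and let $\theta_z=0$. Let $r_i^\ell(S)$ count the entries of agent $i$'s type of $S$ that are at least $\theta_\ell$. Put $r_i^0=0$ and $\nu_i^\ell(S)=|S|-r_i^\ell(S)$. Note that $r_i^k(S)=|S|$.

With $w_\ell=\phi(\theta_\ell)-\phi(\theta_{\ell+1})$, we have
$$v_i^\phi(S)=\sum_{1\le \ell<z}w_\ell\, r_i^\ell(S)-\sum_{z\le \ell<k}w_\ell\,\nu_i^\ell(S).$$
The $w_\ell$ can be any nonnegative numbers. Therefore
$$S\succeq_i S'\iff r_i^\ell(S)\ge r_i^\ell(S')\text{ for }\ell<z\ \text{ and }\ \nu_i^\ell(S)\le\nu_i^\ell(S')\text{ for }\ell\ge z. \tag{1}$$
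The same holds in expectation for random bundles.

**Lemma 2.2.** *Fix an agent and omit her index. Let $S,S',U\subseteq O$.*

*(a) Adding an item raises $r^\ell$ by 0 or 1. Hence $r^\ell(S)\le r^\ell(\overline U)+|S\cap U|$.*

*(b) If $\ell\le\ell'$, then $r^\ell(S)+r^{\ell'}(S')\ge r^\ell(S\cup S')+r^{\ell'}(S\cap S')$.*

*(c) If $S\neq\emptyset$, removing some item deletes a smallest entry from the type of $S$.*

*(d) Suppose $r^\ell(S)\ge r^\ell(S')$ for $\ell<z$ and $\nu^\ell(S)\le\nu^\ell(S')+1$ for $\ell\ge z$. If the type of $S$ has no negative entry, then $S\succeq S'$. Otherwise $S-o\succeq S'$ for some $o\in S$.*

*Proof.* (a) The type of $S+o$ is the type of $S$ with the entry $\Delta(S,o)$ added.

(b) Add the items of $S'\setminus S$, in the same order, to $S$ and to $S\cap S'$. By submodularity, each gain in the second process is at least the corresponding gain in the first. So whenever $r^\ell$ rises in the first process, $r^{\ell'}$ rises in the second.

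(c) Order $S$ arbitrarily and move an item with the smallest gain to the end. Its gain cannot rise, by submodularity. It cannot fall, since it is still an entry of the type.

(d) In the first case, $\nu^\ell(S)=0$ for $\ell\ge z$. In the second, remove the item given by (c). This preserves $r^\ell(S)$ for $\ell<z$ and lowers every positive $\nu^\ell(S)$ by one. In both cases, apply (1). ∎

By (a) and (b), each $r_i^\ell$ is a matroid rank function. We use the *matroid union theorem* [19, Chapter 42]. For matroids on $O$ with rank functions $f_1,\dots,f_n$, the largest total size of disjoint sets $B_1,\dots,B_n$, with $B_i$ independent in the $i$th matroid, is
$$\min_{U\subseteq O}\Big(|U|+\sum_i f_i(\overline U)\Big).$$
Optimal sets and a minimizer can be found in polynomial time.

## 3 The Monotone Case

**Theorem 3.1.** *When agents have order-neutral submodular valuations, there is an ordinally envy-free and ordinally efficient random allocation whose outcomes are ordinally EF[1,1]. If every valuation is monotone, its outcomes are ordinally EF1.*

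We first characterize the attainable level counts, and then choose fair counts using deadlines. The four lemmas in this section do not assume monotonicity.

### 3.1 Targets

A *target* is a real vector $\sigma=(\sigma_i^\ell)_{i\in N,\ell\in[k]}$, with the convention $\sigma_i^0=0$. An allocation *meets* $\sigma$ if $r_i^\ell(X_i)\ge\sigma_i^\ell$ for all $i,\ell$. Define
$$d_i^\sigma(U)=\max_{0\le\ell\le k}\big(\sigma_i^\ell-r_i^\ell(\overline U)\big).$$
This is a lower bound on the number of items that agent $i$ needs from $U$. Indeed, if a random allocation $Y$ meets $\sigma$ in expectation, Lemma 2.2(a) gives
$$\mathbb E|Y_i\cap U|\ge d_i^\sigma(U). \tag{2}$$
We call $\sigma$ *feasible* if $\sum_i d_i^\sigma(U)\le|U|$ for all $U\subseteq O$.

The function $d_i^\sigma$ is nonnegative, and adding an item raises it by an amount in $[0,1]$. It is also supermodular. To see this, let $\ell\le\ell'$ attain the maxima for $U$ and $W$, respectively, and apply Lemma 2.2(b) to $\overline U$ and $\overline W$. This gives
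$$d_i^\sigma(U)+d_i^\sigma(W)\le d_i^\sigma(U\cap W)+d_i^\sigma(U\cup W).$$

**Lemma 3.2.** *An integer target is met by some allocation if and only if it is feasible. We can decide this, and find such an allocation, in polynomial time.*

*Proof.* Necessity follows from (2). Write $d_i=d_i^\sigma$. Feasibility requires $d_i(\emptyset)=0$, which we can check directly.

By the properties above, $f_i(S)=d_i(O)-d_i(\overline S)$ is a matroid rank function. Feasibility now says that $|U|+\sum_i f_i(\overline U)\ge\sum_i f_i(O)$ for all $U$. By matroid union, this holds exactly when the matroids have disjoint bases $B_i$.

A basis satisfies $d_i(\overline{B_i})=0$, that is, $r_i^\ell(B_i)\ge\sigma_i^\ell$ for all $\ell$. Distribute the remaining items arbitrarily, which lowers no level count. ∎

**Lemma 3.3.** *Every feasible target $\tau$ is a convex combination of feasible integer targets $\sigma$ with $\lfloor\tau\rfloor\le\sigma\le\lceil\tau\rceil$ coordinatewise.*

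*Proof.* For $\lambda\in\{0,\dots,k\}^N$, put
$$\sigma(\lambda)=\sum_i\sigma_i^{\lambda_i},\qquad \rho(\lambda)=\min_{U\subseteq O}\Big(|U|+\sum_i r_i^{\lambda_i}(\overline U)\Big).$$
A target is feasible exactly when
$$\sigma(\lambda)\le\rho(\lambda)\quad\text{for all }\lambda. \tag{3}$$

Let $\wedge$ and $\vee$ denote coordinatewise minimum and maximum. The function $\sigma(\cdot)$ is modular: $\sigma(\lambda)+\sigma(\mu)=\sigma(\lambda\wedge\mu)+\sigma(\lambda\vee\mu)$. If $U$ and $W$ attain $\rho(\lambda)$ and $\rho(\mu)$, use $U\cap W$ for $\lambda\wedge\mu$ and $U\cup W$ for $\lambda\vee\mu$. Lemma 2.2(b) gives
$$\rho(\lambda)+\rho(\mu)\ge\rho(\lambda\wedge\mu)+\rho(\lambda\vee\mu). \tag{4}$$

It suffices to show that every vertex $\sigma$ of the polytope defined by (3) and $\lfloor\tau\rfloor\le\sigma\le\lceil\tau\rceil$ is integral. By (4), the vectors $\lambda$ for which (3) is tight form a sublattice $\mathcal L$, which contains $0$. Take a maximal chain $0=\lambda^0<\dots<\lambda^p$ in $\mathcal L$.

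We claim that the equations of the chain span those of $\mathcal L$. Let $w$ be a target with $w(\lambda^t)=0$ for all $t$, and let $\mu\in\mathcal L$. By maximality, $(\mu\wedge\lambda^t)\vee\lambda^{t-1}$ is either $\lambda^{t-1}$ or $\lambda^t$. Modularity then gives $w(\mu\wedge\lambda^t)=w(\mu\wedge\lambda^{t-1})$. Hence $w(\mu)=w(\mu\wedge\lambda^p)=w(0)=0$, proving the claim.

Thus $\sigma$ is determined by the chain equations and its tight coordinate bounds. Each variable $\sigma_i^\ell$ occurs in consecutive chain equations, because $\lambda_i^t$ is nondecreasing in $t$. A 0–1 matrix with consecutive ones in each column is totally unimodular, and it remains so when unit rows are added. All right-hand sides are integers, so $\sigma$ is integral. ∎

### 3.2 Deadlines

Put $q=2m+2$ and add $nq-m$ *null items*, which never affect any agent's value. The valuations remain order-neutral submodular. Until the end of the proof of Theorem 4.1, $O$ denotes the enlarged set, so $|O|=nq$, and $m$ counts the original items. Deleting null items changes no $v_i^\phi$, so it preserves all our fairness notions.

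A *schedule* consists of continuous nondecreasing functions $\beta_i:[0,q]\to[0,q]$ with $\beta_i(0)=0$ and $\beta_i(q)=q$. We think of $\beta_i(s)$ as the amount that agent $i$ can consume by time $s$.

Given deadlines $T\in[0,q]^O$, let $H_s=\{o:T(o)\le s\}$ and define the target
$$\tau_i^\ell=\min_{s\in[0,q]}\big(\beta_i(s)+r_i^\ell(\overline{H_s})\big). \tag{5}$$
The minimum is attained at $0$ or at a deadline. By Lemma 2.2(a), no random bundle that respects the deadlines in expectation can exceed this target. Writing $d_i=d_i^\tau$, we obtain from (5) that
$$d_i(H_s)\le\beta_i(s)\quad\text{for all }s. \tag{6}$$
In particular, $d_i(\emptyset)=d_i(H_0)=0$.

**Lemma 3.4.** *For every schedule, there are deadlines such that $\tau$ is feasible and $\sum_i d_i(H_s)=|H_s|$ for all $s$.*

*Proof.* For deadlines $T$, let
$$P_i(T)=\{x\in[0,1]^O:\ x(U)\ge d_i(U)\text{ for all }U,\quad x(H_s)=d_i(H_s)\text{ for all }s\},$$
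where $x(U)=\sum_{o\in U}x(o)$.

This set is convex. To see that it is nonempty, sort the items by deadline and let $x(o)$ be the increase in $d_i$ when $o$ is added to its predecessors. The equalities hold by telescoping, and the inequalities by supermodularity.

The map $P_i$ has a closed graph, for two reasons. First, (5) can be rewritten as
$$\tau_i^\ell=\min_{U\subseteq O}\Big(\beta_i\big(\max_{o\in U}T(o)\big)+r_i^\ell(\overline U)\Big),$$
with $\max\emptyset=0$. So each $d_i(U)$ is continuous in $T$. Second, every nonempty set $H_s$ for $T$ is also a set of this form for all deadlines sufficiently close to $T$.

Now map $(T,x_1,\dots,x_n)$ to the set of tuples $(T',x_1',\dots,x_n')$ such that $x_i'\in P_i(T)$ and $T'\in[0,q]^O$ maximizes
$$\sum_o T'(o)\Big(1-\sum_i x_i(o)\Big).$$
This correspondence on $[0,q]^O\times([0,1]^O)^N$ has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $(T,x_1,\dots,x_n)$.

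Suppose $\sum_i x_i(o)>1$ for some item $o$. Then $T(o)=0$, so $x_i(o)\le x_i(H_0)=0$ for every $i$, a contradiction.

Suppose next that $\sum_i x_i(o)<1$ for some $o$. Then $T(o)=q$. No item is overallocated, so some agent $i$ has $x_i(O)<q$. For a time $s$ attaining $\tau_i^k$,
$$q>x_i(O)\ge d_i(O)\ge\tau_i^k=\beta_i(s)+|\overline{H_s}|.$$
Hence $s<q$, and so $o\in\overline{H_s}$. By (6), $x_i(H_s)\le\beta_i(s)$, which forces $x_i(\overline{H_s})\ge|\overline{H_s}|$. Thus $x_i(o)=1$, again a contradiction.

Therefore $\sum_i x_i(o)=1$ for every item. Summing the constraints of $P_i(T)$ over the agents proves the lemma. ∎

Fix these deadlines. Draw an integer target $\sigma$ with mean $\tau$ as in Lemma 3.3. For each possible $\sigma$, choose *any* allocation that meets it. Let $X$ be the resulting random allocation.

**Lemma 3.5.** *The following hold.*

*(a) If a random allocation $Y$ meets $\tau$ in expectation, as $X$ does, then $\mathbb E|Y_i\cap H_s|=d_i(H_s)$ and $\mathbb E\,r_i^\ell(Y_i)=\tau_i^\ell$ for all $i,s,\ell$.*

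*(b) Every outcome of $X$ satisfies $|X_j\cap H_s|\le\lceil\beta_j(s)\rceil$ and $|X_j|=q$ for all $j,s$.*

*(c) Restricted to the original items, $X$ and each of its outcomes are ordinally efficient.*

*Proof.* (a) Apply (2) with $U=H_s$. Summed over the agents, both sides equal $|H_s|$, so equality holds for each agent. Lemma 2.2(a) and (6) then give $\mathbb E\,r_i^\ell(Y_i)\le r_i^\ell(\overline{H_s})+\beta_i(s)$. Minimizing over $s$ gives $\mathbb E\,r_i^\ell(Y_i)\le\tau_i^\ell$.

(b) Let $\ell$ attain the maximum in $d_j(H_s)$. In every outcome,
$$|X_j\cap H_s|\ge\sigma_j^\ell-r_j^\ell(\overline{H_s}).$$
Both sides have expectation $d_j(H_s)$, so they are equal in every outcome. Since $\sigma_j^\ell\le\lceil\tau_j^\ell\rceil$, the right side is at most $\lceil d_j(H_s)\rceil\le\lceil\beta_j(s)\rceil$. Taking $s=q$ gives $|X_j|\le q$, and these sizes sum to $nq$.

(c) Suppose a random allocation $Y$ of the original items has $Y_i\succeq_i X_i$ for all $i$. Fill each of its bundles to size $q$ with null items. By (1), its expected level counts are at least those of $X$. By (a), they are equal, so $X_i\succeq_i Y_i$ for all $i$.

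If an outcome of $X$ were not ordinally efficient, replacing it by a dominating random allocation would contradict the efficiency of $X$. ∎

We record the resulting envy bounds. Fix an outcome, and let $g_j$ be an item of $X_j$ with the earliest deadline. Let $s=s(i,\ell)$ attain the minimum in (5). Then
$$r_i^\ell(X_i)\ge\lfloor\tau_i^\ell\rfloor=\lfloor\beta_i(s)\rfloor+r_i^\ell(\overline{H_s}).$$
If $X_j\cap H_s$ is nonempty, it contains $g_j$. Lemmas 2.2(a) and 3.5(b) therefore give
$$r_i^\ell(X_j)-r_i^\ell(X_i)\le\lceil\beta_j(s)\rceil-\lfloor\beta_i(s)\rfloor, \tag{7}$$
$$r_i^\ell(X_j-g_j)-r_i^\ell(X_i)\le\max\{\lceil\beta_j(s)\rceil-1,0\}-\lfloor\beta_i(s)\rfloor. \tag{8}$$

### 3.3 Equal Schedules

*Proof of Theorem 3.1.* Take $\beta_i(s)=s$ for all agents. Efficiency follows from Lemma 3.5(c). For $s=s(i,\ell)$, Lemmas 2.2(a) and 3.5(a), together with (6), give
$$\mathbb E\,r_i^\ell(X_j)\le r_i^\ell(\overline{H_s})+s=\tau_i^\ell=\mathbb E\,r_i^\ell(X_i).$$
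All bundles have size $q$, so (1) shows that $X$ is ordinally envy-free.

In any outcome, (8) gives $r_i^\ell(X_j-g_j)\le r_i^\ell(X_i)$ for every $\ell$. Since $|X_j-g_j|=q-1$, it follows that $\nu_i^\ell(X_i)\le\nu_i^\ell(X_j-g_j)+1$. Lemma 2.2(d), applied to $X_i$ and $X_j-g_j$, yields ordinal EF[1,1].

If agent $i$ has no negative marginal gains, that lemma removes nothing from $X_i$. If she has no positive marginal gains, then $X_j-g_j\succeq_i X_j$, so removing $g_j$ is unnecessary. In either case, one removal suffices. ∎

In an instance of *goods with copies*, each good has at most $n$ identical copies, and valuations are additive and nonnegative. An allocation is *admissible* if it assigns every copy and gives nobody two copies of the same good. Cookson et al. [10, Section 3.3.2] show that SD-EF1 can fail under general partition matroid constraints, and they ask whether it is always attainable for goods with copies.

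**Corollary 3.6.** *Every instance of goods with copies has an admissible SD-EF1 allocation. Moreover, some lottery over such allocations is ordinally envy-free.*

*Proof.* Let an agent's first copy of a good have marginal gain equal to her value for it plus 2, and let further copies have gain 1. These valuations are monotone and order-neutral submodular. On bundles without duplicates, they are additive and preserve each agent's ranking of the goods. It therefore suffices to show that the lottery constructed for Theorem 3.1 never assigns duplicates.

Let $\theta_\ell$ be the smallest listed value above 1. Then $r_i^\ell(S)$ counts the distinct goods in $S$. Lemma 3.4 and (6) give $|H_s|\le ns$, so $\overline{H_s}$ contains at least $m-ns$ original items. Each good has at most $n$ copies, so $r_i^\ell(\overline{H_s})\ge m/n-s$.

Hence $\tau_i^\ell\ge m/n$, and $\mathbb E\sum_i r_i^\ell(X_i)\ge m$. This sum never exceeds $m$, and it equals $m$ only when there are no duplicates. ∎

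## 4 Mixed Manna

With mixed signs, Theorem 3.1 may remove an item from both bundles. A different schedule ensures that each agent needs only one of the two removals.

**Theorem 4.1.** *When agents have order-neutral submodular valuations, with marginal gains of any signs, an ordinally EF1 and ordinally efficient allocation exists.*

*Proof.* Split each round $[t-1,t]$, for $t\in[q]$, into $n$ equal turns. During agent $i$'s turn, $\beta_i$ rises linearly by one, and it is constant otherwise. The turns are in the order $1,\dots,n$ for $t\le m+1$, and in the order $n,\dots,1$ afterwards.

At all times $s$, we have $\lceil\beta_j(s)\rceil\le\lfloor\beta_i(s)\rfloor+1$. If $i$ precedes $j$ in a round containing $s$, then $\lceil\beta_j(s)\rceil\le\lfloor\beta_i(s)\rfloor$.

Take any outcome of the resulting random allocation. It is ordinally efficient by Lemma 3.5(c). We first locate the time $s=s(i,\ell)$.

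If $\ell<z$, null items do not contribute to $r_i^\ell$. Thus $\beta_i(s)\le\tau_i^\ell\le r_i^\ell(O)\le m$, and so $s<m+1$.

If $\ell\ge z$, every null item contributes to $r_i^\ell$. Lemma 3.4 and (6) give $|\overline{H_s}|\ge\sum_j(q-\beta_j(s))$. Therefore
$$q\ge\tau_i^\ell\ge\beta_i(s)+|\overline{H_s}|-m\ge q-m+\sum_{j\ne i}(q-\beta_j(s)).$$
Hence $\beta_j(s)\ge q-m=m+2$ for all $j\ne i$, and so $s>m+1$.

**Case 1: $i<j$.** For $\ell<z$, agent $i$ precedes $j$ at time $s(i,\ell)$, so (7) gives $r_i^\ell(X_j)\le r_i^\ell(X_i)$. For $\ell\ge z$, (7) and the equal bundle sizes give $\nu_i^\ell(X_i)\le\nu_i^\ell(X_j)+1$. By Lemma 2.2(d), removing at most one item from $X_i$ suffices.

**Case 2: $i>j$.** For $\ell<z$, (8) gives $r_i^\ell(X_j-g_j)\le r_i^\ell(X_i)$. For $\ell\ge z$, agent $i$ precedes $j$ and $\beta_j(s)\ge1$. So (8) gives $r_i^\ell(X_j-g_j)\le r_i^\ell(X_i)-1$, which is equivalent to $\nu_i^\ell(X_i)\le\nu_i^\ell(X_j-g_j)$. By (1), $X_i\succeq_i X_j-g_j$. ∎

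In two cases we can compute such an allocation efficiently. Both proofs are in Appendix A.

**Proposition 4.2.** *Fix the number of agents and a finite set $A$. When agents have order-neutral $A$-submodular valuations, an ordinally EF1 and ordinally efficient allocation can be computed in polynomial time.*

**Theorem 4.3.** *Let $a<0<c$. For any number of agents with order-neutral $\{a,0,c\}$-submodular valuations, we can compute in polynomial time an ordinally EF1 allocation that maximizes $\sum_i v_i^\phi(X_i)$ for every rescaling $\phi$. In particular, it is Pareto optimal and ordinally efficient.*

Theorem 4.3 applies to all $\{a,0,c\}$-submodular valuations when $a+c\ne0$. Our last result shows that this condition is necessary. For $a<0<c$, EF1 and Pareto optimality can therefore be guaranteed together under $\{a,0,c\}$-submodular valuations exactly when $a+c\ne0$.

**Theorem 4.4.** *Fix $a<b<c$ with $a+c=2b$. For every integer $R\ge2$, there is a two-agent $\{a,b,c\}$-submodular instance with $O(R)$ items such that, in every Pareto optimal allocation, one agent remains envious after any $R-1$ or fewer items are removed from the bundles.*

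*Proof.* Scale so that the values are $b-1,b,b+1$. Put $D=R(|b|+1)$ and $Q=\lceil D\rceil$. The items are the vertices of two graphs $G_1$ and $G_2$.

**Ring items:** there are items $x_t,y_t,y_t'$ for $t\in\mathbb Z_R$. Both graphs contain the edges $x_ty_t'$. In addition, $G_1$ contains $x_ty_t$, and $G_2$ contains $x_{t+1}y_t$.

**Block items:** there are $Q$ blocks of four items $p_1,p_2,p_3,p_4$. In each block, $G_1$ contains the cycle $p_1p_2p_3p_4$, and $G_2$ contains the cycle $p_1p_3p_2p_4$.

**Valuations:** let $\kappa_i(S)$ be half the number of edges of $G_i$ between $S$ and $\overline S$. Let $u$ be additive, with value $b$ on each $x_t$ and each block item. On $y_t$ and $y_t'$, its value is $b+\frac12$ if $b\ge0$, and $b-\frac12$ otherwise. Set $v_i=u+\kappa_i$.

An item of degree $\delta$ with $j$ neighbors in the bundle adds $\delta/2-j$ to $\kappa_i$. Hence $v_i$ is $\{b-1,b,b+1\}$-submodular.

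Since $\kappa_i(X_1)=\kappa_i(X_2)$, one agent has envy $|u(X_1)-u(X_2)|$. Removing an item changes this envy by at most $|b|+1$. It thus suffices to show that every allocation with $|u(X_1)-u(X_2)|<D$ is Pareto dominated.

We first describe the allocations of maximum total utility. On the ring, each $\kappa_i$ is at most $R$. Both equal $R$ exactly when one agent holds all the $x_t$ and the other holds all the $y_t$ and $y_t'$. Any other split loses at least 1 in total. Indeed, the edges $x_ty_t'$ belong to both graphs, and the other ring edges form an even cycle, which has an even number of uncut edges.

A block contributes $(2,1)$ or $(1,2)$ to $(\kappa_1,\kappa_2)$, both of which are possible, or else at most 2 in total. So the maximum total utility is $W=u(O)+2R+3Q$, and every allocation that misses it has total utility at most $W-1$.

The optimal allocations have $|u(X_1)-u(X_2)|=D$. They give agent 1 the utilities
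$$\tfrac12u(O)+R+Q\pm\tfrac12D+e,\qquad e=0,\dots,Q.$$
Put $M=\frac12u(O)+\frac12D+R+2Q$. These utilities run from $W-M$ to $M$, with gaps of at most 1 because $Q\ge D$.

Now suppose $|u(X_1)-u(X_2)|<D$. Then $X$ has total utility at most $W-1$, and both agents have utility below $M$. Choose an optimal allocation $Y$ with $v_1(Y_1)$ smallest subject to $v_1(Y_1)\ge v_1(X_1)$.

If $v_1(Y_1)=W-M$, then $v_2(Y_2)=M>v_2(X_2)$. Otherwise $v_1(Y_1)<v_1(X_1)+1$, so $v_2(Y_2)>W-1-v_1(X_1)\ge v_2(X_2)$. In both cases, $Y$ Pareto dominates $X$. ∎

## 5 Conclusions and Future Work

Under order-neutral submodular valuations, the order and signs of the marginal values are enough to choose an EF1 allocation. For monotone valuations, they are also enough to choose an envy-free lottery over EF1 allocations. These results cover all ternary submodular valuations whose values are not equally spaced.

We leave two questions open. The first is whether an ordinally EF1 allocation can be computed in polynomial time for an arbitrary number of agents, even with three positive values. The second is whether order-neutral mixed manna with known values always admits an envy-free lottery over EF1 allocations, as additive mixed manna does [1].

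## A Missing Proofs from Section 4

*Proof of Proposition 4.2.* Add null items as in Section 3.2. Enumerate the $(q+1)^{nk}$ integer targets with entries in $\{0,\dots,q\}$, where $k\le|A|+1$. For each feasible target, compute an allocation $X$ meeting it by Lemma 3.2. Return $X$, without its null items, if it passes three tests:

1. Every bundle has size $q$.
2. It is ordinally EF1.
3. No feasible target is coordinatewise at least its vector of level counts and different from that vector.

The second test uses (1). The third is a linear program with the $(k+1)^n$ constraints (3), whose right-hand sides are computed by matroid union. The running time is therefore polynomial.

A returned allocation is ordinally efficient. Otherwise, fill the bundles of a dominating random allocation to size $q$. By (1) and (2), its expected level counts form a feasible target that violates the third test.

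Some allocation is returned. The construction before Lemma 3.5 allows any allocation meeting each integer target, so we may use those computed by the algorithm. These targets are among those enumerated, because $0\le\tau\le q$. With the schedule of Theorem 4.1, every outcome passes the first two tests.

Suppose an outcome failed the third test. Lemmas 3.2 and 3.3 would give a random allocation with weakly larger expected counts, one of them strictly larger. Substituting it for that outcome would contradict Lemma 3.5(a). ∎

*Proof of Theorem 4.3.* We add no null items, and take $(\theta_1,\theta_2,\theta_3)=(c,0,a)$. Then $r_i^1$ counts the entries equal to $c$, and $\nu_i^2$ counts those equal to $a$.

Let $\mathbf 1=(1,\dots,1)$ and $\mathbf 2=(2,\dots,2)$. By (2) and (3), every allocation satisfies
$$\sum_i r_i^1(X_i)\le\rho(\mathbf 1),\qquad \sum_i r_i^2(X_i)\le\rho(\mathbf 2).$$
Call it *optimal* if both bounds are attained. An optimal allocation maximizes $\sum_i v_i^\phi(X_i)$ for every $\phi$.

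**Initialization.** Take a maximal chain $(\lambda^t)$ in $\{0,1,2,3\}^N$ through $\mathbf 1$ and $\mathbf 2$. The equations $\sigma(\lambda^t)=\rho(\lambda^t)$ determine an integer target, one coordinate at a time.

This target is feasible, by the usual greedy argument. Fix $\mu$. Whenever $\mu\wedge\lambda^t\ne\mu\wedge\lambda^{t-1}$, modularity and (4) give
$$\sigma(\mu\wedge\lambda^t)-\sigma(\mu\wedge\lambda^{t-1})=\rho(\lambda^t)-\rho(\lambda^{t-1})\le\rho(\mu\wedge\lambda^t)-\rho(\mu\wedge\lambda^{t-1}).$$
Summing over $t$ gives $\sigma(\mu)\le\rho(\mu)$. Lemma 3.2 now yields an optimal allocation.

Compute sets $H$ and $W$ attaining $\rho(\mathbf 1)$ and $\rho(\mathbf 2)$. By the proof of (4), we may replace them with their intersection and union, so assume $H\subseteq W$. Put $L=\overline W$, $h_i=|X_i\cap H|$ and $e_i=|X_i\cap L|$.

In any optimal allocation, Lemma 2.2(a) is tight for every agent at these two sets:
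$$r_i^1(X_i)=r_i^1(\overline H)+h_i,\qquad \nu_i^2(X_i)=e_i-r_i^2(L). \tag{9}$$
Consequently, every bundle $S$ satisfies
$$r_i^1(S)-r_i^1(X_i)\le|S\cap H|-h_i,\qquad \nu_i^2(X_i)-\nu_i^2(S)\le e_i-|S\cap L|. \tag{10}$$

**Transfers.** Repeat the following while either rule applies.

- If $h_j+j/n>h_i+i/n+1$ and some $o\in X_j$ has $\Delta_i(X_i,o)=c$, move $o$ to agent $i$.
- If $e_i+i/n>e_j+j/n+1$ and some $o\in X_i$ has $\Delta_i(X_i-o,o)=a$, move $o$ to agent $j$.

By optimality, agent $j$ loses an entry $c$ under the first rule and gains an entry $a$ under the second. The allocation therefore stays optimal. By (9), the first rule moves one unit from $h_j$ to $h_i$, and the second moves one unit from $e_i$ to $e_j$. All other counts $h$ and $e$ are unchanged.

Each transfer lowers
$$\sum_i(h_i+i/n)^2+\sum_i(e_i+i/n)^2$$
by at least $2/n$. This quantity is initially $O((m+n)^2)$, so there are polynomially many transfers.

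**Fairness.** Fix $i\ne j$ at termination.

Suppose $r_i^1(X_j)>r_i^1(X_i)$. By submodularity, some item of $X_j$ has gain $c$ when added to $X_i$. By (10), $h_j>h_i$. Since the first rule does not apply, we must have $i>j$ and $h_j=h_i+1$.

Suppose $\nu_i^2(X_i)>0$. Lemma 2.2(c) supplies an item for the second rule. Since that rule does not apply, we have $e_i\le e_j+1$ if $i<j$, and $e_i\le e_j$ if $i>j$.

If $i<j$, these facts and (10) give $r_i^1(X_j)\le r_i^1(X_i)$ and $\nu_i^2(X_i)\le\nu_i^2(X_j)+1$. Lemma 2.2(d) applies.

If $i>j$, let $S=X_j$ when $r_i^1(X_j)\le r_i^1(X_i)$. Otherwise, let $S=X_j-g$ for some $g\in X_j\cap H$, so that $|S\cap H|=h_i$. In both cases $r_i^1(S)\le r_i^1(X_i)$. Since $H$ and $L$ are disjoint, $|S\cap L|=e_j$. Either $\nu_i^2(X_i)=0$ or $e_i\le e_j$, so (10) gives $\nu_i^2(X_i)\le\nu_i^2(S)$. By (1), $X_i\succeq_i S$. ∎
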